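\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{clm}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Veto}{Veto}

\title{No Supermajority Is Safe in a Deterministic,\\ Fixed-Order Roll Call}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strategic voting under complete information, where each of $n$ voters casts one public ballot, in a fixed order, and a deterministic rule elects one of $m$ alternatives. The ballots and the rule are otherwise arbitrary. We prove that for every $\varepsilon>0$, once $m$ and $n$ are large enough, every such system has a profile in which one alternative beats each of the others with at least $(1-\varepsilon)n$ votes and still loses in subgame perfect equilibrium. Our bound is tight: the smallest pairwise majority that can be guaranteed to win is a $1-\Theta(1/\log^*\min\{m,n\})$ fraction of the voters, up to rounding. The fixed order is essential. If the next voter may be chosen according to the earlier ballots, then a $2/3+o(1)$ majority can be guaranteed to win, for every $m$. If in addition a few voters may be called again, then every Condorcet winner can be elected with $n/2+O(\log^2 n)$ ballots in total, while $n/2$ are necessary.
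\end{abstract}

\section{Introduction}
In a roll call the members of a committee vote one at a time, and each of them hears the votes cast before his own. When their preferences are strict and commonly known, all subgame perfect equilibria (SPE) of this game elect the same alternative. We can therefore judge a sequential voting system by the alternative it elects in equilibrium.

Babichenko, Dean and Tennenholtz~\cite{BDT18} asked whether sequential voting elects a clearly desirable alternative when there is one. For plurality and approval voting their answer is negative: a Condorcet winner may be rejected. Two explanations remain possible. The fault may lie with the rules, which were not designed for sequential play. Or it may lie with the examples, in which the Condorcet winner has only a narrow lead. One might hope that a well designed system will at least elect an alternative which defeats every rival by $99\%$ to $1\%$.

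This leads to two questions. Is there a majority, short of unanimity, that some sequential voting system can protect however many alternatives there are? If not, which feature of the roll call has to be given up?

For deterministic systems the answer to the first question is no, even if the ballots can be arbitrary messages and the rule treats voters and alternatives unequally. As for the second question, it is enough to give up the fixed order of the voters.

\subsection{Related work}
Desmedt and Elkind~\cite{DE10} show that sequential plurality voting with abstentions elects the majority winner among two alternatives, but may miss the Condorcet winner among three. The examples of~\cite{BDT18} cover plurality and approval voting, with deterministic and with uniform tie-breaking, and also exhibit the election of Condorcet losers and of Pareto dominated alternatives.

The closest general result is due to Xia and Conitzer~\cite{XC10}. For rules with a low domination index, under which a coalition not much larger than half of the voters can elect any alternative, they find a profile in which almost every voter ranks the winner in one of his last two places. Their theorem requires this hypothesis on the rule, and it does not supply an alternative that beats all the others by a wide margin. We borrow an idea that appears both there and in~\cite{DE10,BDT18}: a voter can extract support for his choice by threatening to let a third alternative win.

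With repeated voting the picture is different. Sophisticated voting on a binary agenda elects the Condorcet winner~\cite{MN78}, so $\lceil\log_2 m\rceil$ roll calls suffice. Herrero and Srivastava~\cite{HS92} and Dutta and Sen~\cite{DS93} study implementation by backward induction with no limit on the number of moves. Bag, Sabourian and Winter~\cite{BSW09} obtain Condorcet consistency from repeated ballots that eliminate one alternative at a time, and show that it fails for standard rules without these features. Glazer and Perry~\cite{GP96} obtain permissive results for virtual implementation, which uses lotteries.

Our constructions use voting by veto~\cite{Mue78,Mou83,PCL22}. Other borrowed techniques are credited where they are used.

\subsection{Our contribution}
Our main result, Theorem~\ref{thm:main}, applies to every deterministic system in which each voter votes once in a fixed order. For large $m$ and $n$, it gives a profile with a losing alternative $c$ such that no rival is preferred to $c$ by more than $O(n/\log^*\min\{m,n\})$ voters. The support of the elected alternative against $c$ can be made far smaller still.

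Section~\ref{sec:tight} shows that this bound is tight up to a constant factor. In particular, the very large numbers in Theorem~\ref{thm:main} cannot be avoided. To defeat a $1-\varepsilon$ majority in every system, the number of alternatives must be a tower of height $\Omega(1/\varepsilon)$.

Section~\ref{sec:order} lets the identity of the next voter depend on the earlier ballots. The dependence on $m$ then disappears. One ballot per voter protects a $2/3+o(1)$ majority. With $O(\log^2 n)$ repeated ballots every Condorcet winner can be elected, in a procedure of asymptotically optimal length. Finally, Section~\ref{sec:pareto} shows that the Pareto paradox, unlike the Condorcet winner paradox, can be avoided in a fixed order while respecting a majority's common first choice. All these constructions use large ballots and are not anonymous.

\section{Model and Definitions}
There are $n\ge2$ voters, $V=\{1,\dots,n\}$, and a set $A$ of $m\ge2$ alternatives. A \emph{profile} $\rho$ gives each voter $i$ a strict total order $\succ_i$ on $A$. The voters have complete information.

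A \emph{procedure} is a finite rooted tree in which each internal node belongs to a voter and each leaf is labelled by one alternative. At his node a voter publicly chooses a child; this choice is a \emph{ballot}. The \emph{length} of a procedure is the largest number of ballots in a play. Given a profile, the \emph{value} of a leaf is its label, and the value of an internal node is its owner's favourite among the values of its children. The value of the root is the outcome of every SPE, and we say that it is \emph{elected}.

\begin{defn}
A \emph{sequential voting system}, or a \emph{system} for short, is a procedure in which all leaves have depth $n$ and all nodes of depth $i-1$ belong to Voter $i$.
\end{defn}

Every voting rule with deterministic tie-breaking defines a system. We also allow the available ballots to depend on the voter and on the history. A voter can be skipped by giving him a single ballot, and not every alternative needs to appear at a leaf. Lotteries are not allowed as outcomes.

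The \emph{opposition} to an alternative $c$ in favour of an alternative $y$ is the set
\[
O_\rho(y,c)=\{i: y\succ_i c\}.
\]
We omit $\rho$ when it is clear.

\begin{defn}
Let $0\le s<n/2$ be an integer. An alternative $c$ is an \emph{$s$-winner} if $|O(y,c)|\le s$ for all $y\in A$. A procedure \emph{tolerates $s$} if it elects the $s$-winner in every profile that has one. We denote by $s(n,m)$ the largest $s$ tolerated by some system.
\end{defn}

A \emph{Condorcet winner} is an $s$-winner for $s=\lceil n/2\rceil-1$, and a procedure that tolerates this $s$ is \emph{Condorcet consistent}. At the other extreme, a dictatorship tolerates $s=0$.

Logarithms are to base $2$ unless stated otherwise. Let $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and let $\log^*x$ be the least $j$ with $\tow(j)\ge x$.

\section{The Supermajority Paradox}\label{sec:main}
In the following theorem, $k$ controls the lead of $c$ over all its rivals, and $q$ controls its lead over the alternative that is elected.

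\begin{thm}\label{thm:main}
Let $k\ge1$ and $q\ge\max\{k,2\}$ be integers, and suppose that
\[
\min\{m,n\}\ge\tow(4k+\log^*q+1).
\]
For every sequential voting system there are a profile and distinct alternatives $c,z$ such that $z$ is elected, although
\[
|O(y,c)|\le \frac{6n}{k}\quad\text{for all }y\in A,\qquad\text{and}\qquad |O(z,c)|\le\frac{4n}{q}.
\]
\end{thm}

We divide the voters into $k$ blocks and work from the last block to the first. Suppose we know how to make the later blocks elect an alternative that almost none of their members prefer to $c$. Such an alternative may be given the support of one whole additional block, since this is only a $1/k$ fraction of the voters. We use it as a threat in that block, and make the block elect a \emph{new} alternative that again has almost no support. The new alternative serves as a threat in the preceding block, and so on. In this way no alternative collects substantial support from more than one block.

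\subsection{Products and traps}
In this section we consider systems for various ordered sets of voters. A system for the empty set of voters is a single labelled leaf.

Let $\beta$ and $\rho'$ be profiles of the same voters over $B$ and $A'$, respectively. In the profile $\beta\otimes\rho'$ over $B\times A'$, each voter compares first coordinates according to $\beta$ and, if they are equal, second coordinates according to $\rho'$. This is the familiar replacement of alternatives by sets of clones (see~\cite{LLL96}). In a system $T$ over $B\times A'$, the \emph{$\beta$-value} of a node is its value under $\beta$ when every label is replaced by its first coordinate.

Suppose the root has $\beta$-value $b$. Delete every node whose $\beta$-value is not $b$, together with its descendants, and label the remaining leaves by their second coordinates. Denote the result by $T|\beta$. It does not depend on $\rho'$.

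\begin{clm}\label{clm:product}
Under $\beta\otimes\rho'$, the first coordinate of the value of each node is its $\beta$-value. Moreover, $T|\beta$ is a system for the same voters, and if it elects $a$ under $\rho'$, then $T$ elects $(b,a)$ under $\beta\otimes\rho'$.
\end{clm}
\begin{proof}
The first statement follows by backward induction, since first coordinates are compared first. An internal node of $T$ with $\beta$-value $b$ has a child with $\beta$-value $b$, so $T|\beta$ is a system. The owner of such a node prefers the children with $\beta$-value $b$ to all his other children, and compares them according to $\rho'$. Backward induction on $T|\beta$ completes the proof.
\end{proof}

\begin{defn}
A \emph{trap} is a profile $\beta$ together with two distinct alternatives $c_\beta$ and $z_\beta$. It \emph{catches} a system if the system elects $z_\beta$ under $\beta$. A set of traps for given voters and alternatives is \emph{complete} if every system for these voters and alternatives is caught by one of them.
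\end{defn}

\subsection{Adding a block of voters}
Fix an ordered set $L$ of voters, and a complete set $\Omega$ of $K$ traps for $L$ over a set $B$ of alternatives. Call a subset of $L$ \emph{light} if it is contained in $O_\beta(z_\beta,c_\beta)$ for some $\beta\in\Omega$. Call it \emph{admissible} if it is contained in $O_\beta(b,c_\beta)$ for some $\beta\in\Omega$ and $b\in B$.

\begin{prop}\label{prop:block}
Let $q\ge1$, $u\ge0$ and $\ell\ge u+1$ be integers, and let $U=\{1,\dots,u\}$ be new voters who vote before $L$. For every system $T$ for $U\cup L$ over $B^\ell$ there are a profile and distinct alternatives $c,z$ such that $z$ is elected and:
\begin{enumerate}[label=(\alph*)]
\item $|O(z,c)\cap U|\le u/q+(q+1)^K$, and $O(z,c)\cap L$ is light;
\item for every $y\notin\{c,z\}$, either $O(y,c)\cap L$ is light, or $O(y,c)$ is an admissible subset of $L$.
\end{enumerate}
\end{prop}

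\begin{proof}
We use induction on $u$. Write $d(x)$ for the depth of a node $x$. The nodes \emph{below} $x$ are $x$ and its descendants. Call the nodes of depth $u$ \emph{ports}. Each port is the root of a system for $L$ over $B\times B^{\ell-1}$, so it has a $\beta$-value for every $\beta\in\Omega$.

A node of depth at most $u$ is \emph{$\beta$-clean} if no port below it has $\beta$-value $z_\beta$. Let $\kappa(x)$ be the number of traps $\beta\in\Omega$ for which $x$ is $\beta$-clean. Since $\Omega$ is complete, every port has $\beta$-value $z_\beta$ for some $\beta$. Hence $\kappa(x)<K$ for all $x$.

Among the nodes of depth at most $u$, choose $v$ to maximize
\[
\frac{(q+1)^{\kappa(v)}}{d(v)+1},
\]
and put $p=d(v)$. At the root this ratio is at least $1$, so
\begin{equation}\label{eq:shallow}
p+1\le(q+1)^K.
\end{equation}
Fix $\beta\in\Omega$ for which $v$ is not $\beta$-clean. A $\beta$-clean node $w$ below $v$ is also clean for every trap for which $v$ is clean, so $\kappa(w)\ge\kappa(v)+1$. The choice of $v$ gives $d(w)+1\ge(q+1)(p+1)$. Therefore
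\begin{equation}\label{eq:deep}
d(w)\ge q(p+1)\qquad\text{for every $\beta$-clean node $w$ below $v$.}
\end{equation}

\medskip
\noindent\emph{Case 1: no port below $v$ has $\beta$-value $c_\beta$.} This includes the base case $u=0$, where $v$ is the only port and has $\beta$-value $z_\beta$.

Extend $\beta$ to a profile $\gamma$ of $U\cup L$. Voters $1,\dots,p$ rank $z_\beta$ first and $c_\beta$ second. Voters $p+1,\dots,u$ rank $c_\beta$ first and $z_\beta$ second. Below $v$, some port has value $z_\beta$ and none has value $c_\beta$, so the $\gamma$-value of $v$ is $z_\beta$. The first $p$ voters rank $z_\beta$ first, so it is also the $\gamma$-value of the root.

Let $\rho'$ be a profile over $B^{\ell-1}$ in which all voters have the same order, with top element $e$. Use the profile $\gamma\otimes\rho'$, put $c=(c_\beta,e)$, and let $z$ be the elected alternative. By Claim~\ref{clm:product} its first coordinate is $z_\beta$. Thus $O(z,c)=\{1,\dots,p\}\cup O_\beta(z_\beta,c_\beta)$, and (a) follows from~\eqref{eq:shallow}. For (b), let $y$ have first coordinate $b$. If $b=z_\beta$, then $O(y,c)\cap L$ is light. If $b=c_\beta$, then $O(y,c)$ is empty. Otherwise $O(y,c)=O_\beta(b,c_\beta)$ is an admissible subset of $L$.

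\medskip
\noindent\emph{Case 2: some port below $v$ has $\beta$-value $c_\beta$.} Call a node \emph{good} if it is $\beta$-clean and has a port of $\beta$-value $c_\beta$ below it. Such a port is itself good. Let $w$ be a good node below $v$ of minimum depth, and put $d=d(w)$. By~\eqref{eq:deep},
\begin{equation}\label{eq:pay}
p+1\le d/q,
\end{equation}
and in particular $p<d\le u$.

Extend $\beta$ to a profile $\gamma$ of $\{d+1,\dots,u\}\cup L$ by letting Voters $d+1,\dots,u$ rank $z_\beta$ first and $c_\beta$ second. Every node of depth $d$ that is not $\beta$-clean has $\gamma$-value $z_\beta$. Since $w$ is good, its $\gamma$-value is $c_\beta$.

Let $T_w$ be the subtree rooted at $w$. Then $T_w|\gamma$ is a system over $B^{\ell-1}$ with $u-d<u$ voters before $L$, and $\ell-1\ge u-d+1$. The induction hypothesis gives a profile $\rho'$ and alternatives $c',z'$ for this system. Put
\[
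c=(c_\beta,c'),\qquad z=(c_\beta,z'),\qquad Z=\{z_\beta\}\times B^{\ell-1},
\]
and consider the profile in Table~\ref{tab:profile}.

\begin{table}[ht]
\centering
\begin{tabular}{rl}
Voters $1,\dots,p$ & $z\succ c\succ\cdots$\\
Voters $p+1,\dots,d-1$ & $c\succ z\succ\cdots$\\
Voter $d$ & $z\succ Z\succ c\succ\cdots$\\
Voters $d+1,\dots,u$ and $L$ & as in $\gamma\otimes\rho'$
\end{tabular}
\caption{The profile in Case 2. Orders that are not shown are arbitrary. The voters in the second row rank $c$ first, but the threat of $Z$ leaves them no way to elect it.}
\label{tab:profile}
\end{table}

We first show that $z$ is elected. By Claim~\ref{clm:product} the value of $w$ is $z$. Its parent belongs to Voter $d$, who ranks $z$ first, so the parent also has value $z$.

Now let $x$ be any node of depth $d-1$ below $v$. By the choice of $w$, it is not good. If $x$ is not $\beta$-clean, then neither is one of its children. The value of that child lies in $Z$, and Voter $d$ prefers it to $c$. If $x$ is $\beta$-clean, then no port below it has $\beta$-value $c_\beta$, while the value of $x$ is the value of one of these ports. In both cases the value of $x$ is not $c$.

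It follows that no node below $v$ of depth at most $d-1$ has value $c$. Voters $p+1,\dots,d-1$ prefer $z$ to every alternative except $c$, so all nodes on the path from the parent of $w$ up to $v$ have value $z$. Voters $1,\dots,p$ rank $z$ first, so the root has value $z$.

It remains to check (a) and (b). We have
\[
O(z,c)=\{1,\dots,p\}\cup\{d\}\cup O_{\rho'}(z',c').
\]
Its intersection with $L$ is light by the induction hypothesis, and by~\eqref{eq:pay},
\[
|O(z,c)\cap U|\le p+1+\frac{u-d}{q}+(q+1)^K\le\frac uq+(q+1)^K.
\]
This proves (a). Let $y=(b,y')\notin\{c,z\}$. If $b=z_\beta$, then $O(y,c)\cap L=O_\beta(z_\beta,c_\beta)$ is light. If $b=c_\beta$, then $O(y,c)=O_{\rho'}(y',c')$ and $y'\notin\{c',z'\}$, so the induction hypothesis applies. For any other $b$, every voter in $U$ prefers $c$ to $y$, and $O(y,c)=O_\beta(b,c_\beta)$ is an admissible subset of $L$. This proves (b).
\end{proof}

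\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Weighted voters.} For $j=0,\dots,k$ we define an ordered set $L_j$ of weighted voters and a set $A_j$ of alternatives. Write $\wt(S)$ for the total weight of a set $S$ of voters. Let $\Omega_j$ consist of all traps $\beta$ for $L_j$ over $A_j$ that satisfy
\begin{equation}\label{eq:weights}
\wt(O_\beta(z_\beta,c_\beta))\le\frac{2j}{q}
\qquad\text{and}\qquad
\wt(O_\beta(y,c_\beta))\le1+\frac{2j}{q}\quad\text{for all }y\in A_j.
\end{equation}
Start with $L_0=\emptyset$ and $A_0=\{0,1\}$. Then $\Omega_0$ has two traps and is complete. For $j\ge1$ let
\[
u_j=q(q+1)^{|\Omega_{j-1}|},\qquad A_j=A_{j-1}^{\,u_j+1},
\]
and obtain $L_j$ by placing $u_j$ new voters, of weight $1/u_j$ each, before $L_{j-1}$.

If $\Omega_{j-1}$ is complete, then so is $\Omega_j$, because the traps given by Proposition~\ref{prop:block} satisfy~\eqref{eq:weights}. Indeed, a light set has weight at most $2(j-1)/q$, and the new voters counted in (a) have weight at most $2/q$. In the first case of (b), the opposition consists of a light set and new voters of total weight at most $1$. In the second case it is admissible, and so has weight at most $1+2(j-1)/q$. Hence $\Omega_k$ is complete.

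\medskip
\noindent\emph{Sizes.} Put $x_j=\tow(4j+\log^*q+1)$. We show that $|A_j|$, $|L_j|$, $|\Omega_j|$ and, for $j\ge1$, $ku_j$ are at most $x_j$. This is clear for $j=0$. Let $j\ge1$ and $x=x_{j-1}$, so that $x\ge2^q\ge\max\{4,q+1,k\}$. Then $u_j+1\le x^{x+1}$. Thus $|A_j|$, $|L_j|$ and $ku_j$ are all at most $Y=x^{x^{x+1}}$. Counting all traps gives
\[
|\Omega_j|\le Y^2(Y!)^Y\le2^{Y^3}.
\]
For $x\ge4$ we have $\log(Y^3)=3x^{x+1}\log x\le x^{x+3}\le2^{2^x}$. Therefore $Y\le2^{Y^3}\le x_j$, as required.

\medskip
\noindent\emph{The given system.} Let $T$ be a system with $m,n\ge x_k$. The total weight of $L_k$ is $k$, so the numbers $\wt(\{i\})\,n/k$, for $i\in L_k$, sum to $n$. Each of them is at least $1$, because $n\ge ku_j$ for all $j$. By rounding them up or down, we can divide $V$ into consecutive non-empty intervals $V_i$, in the order of $L_k$, with
\[
|V_i|\le2\wt(\{i\})\,n/k.
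\]
Fix also a surjection $\pi:A\to A_k$.

Form a system $T^*$ for $L_k$ over $A_k$ by letting each $i\in L_k$ cast all the ballots of $V_i$ in a single move, and by applying $\pi$ to the labels. Some $\beta\in\Omega_k$ catches $T^*$. Let every voter in $V_i$ rank the fibres of $\pi$ as $i$ does in $\beta$. Inside each fibre, let all voters use one common order.

The voters of $V_i$ have identical preferences. Hence the value of a node at which they start voting is their favourite among the values of the nodes they can jointly reach. By backward induction, $T$ elects an alternative $z$ with $\pi(z)=z_\beta$. Let $c$ be the top alternative in the fibre of $c_\beta$. For every $y$, the set $O(y,c)$ is the union of the intervals $V_i$ with $i\in O_\beta(\pi(y),c_\beta)$. By~\eqref{eq:weights} and $q\ge k$,
\[
|O(y,c)|\le\frac{2n}{k}\Bigl(1+\frac{2k}{q}\Bigr)\le\frac{6n}{k},
\qquad
|O(z,c)|\le\frac{2n}{k}\cdot\frac{2k}{q}=\frac{4n}{q}.
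\]
This completes the proof. \qed

\section{A Matching Voting System}\label{sec:tight}
We use two ways of combining procedures: nominations and vetoes. In both claims below the profile is fixed.

\begin{clm}\label{clm:nominate}
Suppose the members of a set $I$ of voters each name, in turn, an element of a finite set $E$, and then a procedure that depends on their choices is played. Suppose there is $e\in E$ such that this procedure elects $c$ whenever someone has named $e$. Then every member of $I$ weakly prefers the final outcome to $c$.
\end{clm}
\begin{proof}
At his node on the equilibrium path, each member of $I$ can name $e$, and the resulting child has value $c$.
\end{proof}

The next claim follows from the known description of strategic voting by veto as sincere voting in reverse order (see~\cite{Mou83} and~\cite[Theorem 1]{PCL22}). We include the short proof.

\begin{clm}\label{clm:veto}
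Suppose there are $N+1$ tokens, each standing for a procedure. In each of $N$ turns a prescribed voter discards a token, and the procedure of the last token is played. Let $y$ be the outcome. Then, after setting aside one token whose procedure elects $y$, the tokens can be matched to the turns so that the voter of each turn weakly prefers $y$ to the outcome of the matched token.
\end{clm}
\begin{proof}
Let each voter rank the tokens by their outcomes, breaking ties by a fixed order. In the \emph{reverse process} the turns are taken from last to first, and in each turn the voter discards his worst remaining token. We show by induction on $N$ that the survivor of this process is the token chosen by backward induction. The case $N=0$ is trivial.

Run the reverse process of the last $N-1$ turns on all $N+1$ tokens. Two tokens $a,b$ remain. If a token is removed in advance, then the set present at each stage of this process is a subset of the set that would otherwise be present. By the induction hypothesis, every move of the first voter therefore leads to $a$ or to $b$, and he obtains either one by discarding the other. He gets the one he prefers, as in the reverse process.

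Now match each turn to the token discarded in that turn of the reverse process. The survivor was present at the time, so the voter ranks it higher.
\end{proof}

Given a committee $W$ and procedures $G_1,\dots,G_D$, define $\Veto_W(G_1,\dots,G_D)$ as follows. Take $|W|$ tokens for each $G_i$ and one more for $G_1$. Each member of $W$, in order, casts one ballot that discards $D$ tokens. This is equivalent to giving him $D$ consecutive turns. Claim~\ref{clm:veto} yields:
\begin{equation}\label{eq:veto}
\parbox{0.85\textwidth}{If at least $\alpha D$ of the procedures elect $c$, and $\Veto_W(G_1,\dots,G_D)$ elects $y\ne c$, then $|O(y,c)\cap W|\ge\alpha|W|$.}
\end{equation}

In the following construction, each pair of committees reduces the number of alternatives in contention to its logarithm. Reductions of this shape also lead to the $\log^*$ bounds for leader election~\cite{RZ01}.

\begin{prop}\label{prop:tight}
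Let $s\ge1$ and $r=\log^*\min\{m,s+1\}$. If $n\ge8rs+s+1$, then some sequential voting system tolerates $s$.
\end{prop}
\begin{proof}
Divide the last $8rs$ voters into consecutive committees $W_r,W'_r,\dots,W_1,W'_1$ of size $4s$. For $0\le j\le r$ and every non-empty $X\subseteq A$ with $|X|\le\tow(j)$, we construct a procedure $G_j(X)$ with labels in $X$ that elects the $s$-winner whenever it belongs to $X$. This procedure calls only members of the committees with index at most $j$, in the voting order and at most once each.

Let $G_0(\{x\})$ elect $x$. For $j\ge1$ put $t=\tow(j-1)$. For each tuple $I\in(W'_j)^t$ define a procedure $H_I$: the distinct voters that occur in $I$ each name an element of $X$, in the voting order, and $G_{j-1}$ is played on the set of named alternatives. Let $G_j(X)$ be $\Veto_{W_j}$ applied to the list of all the $H_I$.

Suppose $c\in X$ is an $s$-winner. By Claim~\ref{clm:nominate}, if $H_I$ elects $y\ne c$, then every entry of $I$ lies in $O(y,c)$. For a given $y$ this holds for at most a $4^{-t}$ fraction of the tuples. As $|X|\le2^t$, at least half of the $H_I$ elect $c$. By~\eqref{eq:veto}, an outcome $y\ne c$ of $G_j(X)$ would have $|O(y,c)|\ge2s$. Hence $G_j(X)$ elects $c$.

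If $m\le s+1$, use $G_r(A)$. Otherwise let each of the first $s+1$ voters name an alternative, and play $G_r$ on the named set. By Claim~\ref{clm:nominate}, these $s+1$ voters weakly prefer the outcome to the $s$-winner, so the outcome is the $s$-winner. In either case, giving each skipped voter a single ballot turns the procedure into a system.
\end{proof}

\begin{cor}\label{cor:tight}
For all $m,n\ge2$, with absolute implied constants,
\[
s(n,m)+1=\Theta\!\left(\frac{n}{\log^*\min\{m,n\}}\right).
\]
\end{cor}
\begin{proof}
Let $\lambda=\log^*\min\{m,n\}$. The value $s=\lfloor(n-1)/(9\lambda)\rfloor$ is tolerated, by Proposition~\ref{prop:tight} or, if it is $0$, by a dictatorship. Hence $s(n,m)+1\ge n/(9\lambda)$.

For the upper bound we may assume that $k=\lfloor(\lambda-2)/5\rfloor$ exceeds $12$, since otherwise $\lambda$ is bounded. Put $q=\tow(k)$. Then $\tow(4k+\log^*q+1)\le\tow(\lambda-1)<\min\{m,n\}$. By Theorem~\ref{thm:main}, no system tolerates $\lfloor6n/k\rfloor$ or any larger value. Hence $s(n,m)+1\le6n/k$.
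\end{proof}

\section{When the Ballots Determine the Order}\label{sec:order}
The proof of Theorem~\ref{thm:main} uses the fact that the same voters come last after every history. We now drop this requirement. The procedures below are still deterministic and are fixed without knowledge of the profile.

\begin{thm}\label{thm:order}
There is an absolute constant $C$ such that the following hold for all sufficiently large $n$ and all $m\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For every integer $0\le s\le n/3-C\log^2n$, there is a procedure that tolerates $s$ and calls each voter at most once in every play.
\item There is a Condorcet consistent procedure of length at most $n/2+C\log^2n$. In every play it calls at most $C\log^2n$ voters more than once, and no voter more than three times.
\item Every Condorcet consistent procedure has length at least $n/2$.
\end{enumerate}
\end{thm}

As is usual in implementation theory~\cite{MR88}, we ask voters to report entire profiles. The reports determine who is called next. We then combine procedures three at a time, following the Baker--Pixley interpolation argument~\cite{BP75}, with a veto committee in the role of the majority operation.

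\begin{proof}
We prove (a) and (b) together. Let $h=\lceil\log_{3/2}n\rceil$ and $g=\lceil72\ln n\rceil$, and take $C$ so that $hg+2\le C\log^2n$. In (a), let $R=V\setminus\{1,\dots,s+1\}$; then $|R|\ge2s+1+hg$. In (b), let $s=\lceil n/2\rceil-1$ and $R=V$. In both cases $|R|>2s$ and, for large $n$, $|R|\ge hg$.

Each of Voters $1,\dots,s+1$ reports a profile that has an $s$-winner. Let $\rho_1,\dots,\rho_{s+1}$ be the reports and $c_1,\dots,c_{s+1}$ their $s$-winners. It suffices to construct a continuation that elects $c_j$ under $\rho_j$, for every $j$. Indeed, suppose the true profile has an $s$-winner $c$, and apply Claim~\ref{clm:nominate} with the true profile as $e$. Then $s+1$ voters weakly prefer the outcome to $c$, so the outcome is $c$.

\medskip
\noindent\emph{Choosing committees.} Write $O_{jl}=O_{\rho_j}(c_l,c_j)$. These sets are determined by the reports, and each has size at most $s<|R|/2$. There are disjoint committees $W_1,\dots,W_h\subseteq R$ of size $g$ such that
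\begin{equation}\label{eq:sample}
|W_i\cap O_{jl}|<2g/3\qquad\text{for all }i,j,l.
\end{equation}
To see this, choose the disjoint committees uniformly at random. By Hoeffding's inequality for sampling without replacement~\cite{Hoe63}, the proportion of a fixed set in a sample of size $g$ exceeds its expectation by at least $\delta$ with probability at most $e^{-2\delta^2g}$. Taking $\delta=1/6$, each inequality in~\eqref{eq:sample} fails with probability at most $e^{-g/18}\le n^{-4}$. There are at most $hn^2<n^4$ inequalities. For each list of reports, fix one successful choice.

\medskip
\noindent\emph{The continuation.} For $0\le i\le h$ and every non-empty $J\subseteq\{1,\dots,s+1\}$ with $|J|<2+(3/2)^i$, we construct a procedure $F_i(J)$ with labels in $\{c_j:j\in J\}$ that elects $c_j$ under $\rho_j$ for all $j\in J$.

Suppose $|J|\le2$, which is always so when $i=0$. If the $c_j$ with $j\in J$ coincide, elect that alternative. Otherwise $J=\{j,l\}$ with $c_j\ne c_l$. Let a voter in $R\setminus(O_{jl}\cup O_{lj})$ choose between $c_j$ and $c_l$. He prefers $c_j$ under $\rho_j$ and $c_l$ under $\rho_l$. Such a voter exists because $|R|>2s$. In (a) we take him from outside all the committees, which is possible because $|R|>2s+hg$.

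If $|J|\ge3$, divide $J$ into parts $J_1,J_2,J_3$ of size at least $\lfloor|J|/3\rfloor$. The complement of each part in $J$ has size at most $(2|J|+2)/3<2+(3/2)^{i-1}$. Define
\[
F_i(J)=\Veto_{W_i}\bigl(F_{i-1}(J\setminus J_1),\,F_{i-1}(J\setminus J_2),\,F_{i-1}(J\setminus J_3)\bigr).
\]
Under $\rho_j$, for $j\in J$, at least two of the three procedures elect $c_j$. By~\eqref{eq:veto} and~\eqref{eq:sample}, so does $F_i(J)$.

The required continuation is $F_h(\{1,\dots,s+1\})$. A play consists of $s+1$ reports, at most one ballot from each of $hg$ committee members, and at most one final ballot. In (a) these ballots come from distinct voters. In (b) there are at most $n/2+hg+2$ of them, at most $hg+1$ voters are called again, and no voter casts more than one ballot of each of the three kinds.

\medskip
For (c), suppose a play with fewer than $n/2$ ballots ends in $y$. Let the voters called in this play rank $y$ first, and let all the others rank some $c\ne y$ first. Then $c$ is a Condorcet winner. But every node of the play has value $y$, so $y$ is elected.
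\end{proof}

\section{Pareto-efficiency}\label{sec:pareto}
In Theorem~\ref{thm:main} almost all voters prefer $c$ to the elected alternative. This cannot be strengthened to all voters, since a dictatorship never elects a Pareto dominated alternative. It cannot be so strengthened even for systems which, like plurality and approval voting, always elect the common first choice of a majority. The system below resembles the Plurality Veto rule of Kizilkaya and Kempe~\cite{KK22}, with the two roles assigned to different voters.

\begin{clm}
For all $m,n\ge2$ there is a sequential voting system that never elects a Pareto dominated alternative, and that elects $x$ whenever more than half of the voters rank $x$ first.
\end{clm}
\begin{proof}
If $n$ is even, skip one voter; a strict majority of all the voters contains a strict majority of the others. So suppose that $2t+1$ voters take part. Start with one token for each alternative. Each of the first $t$ voters adds $m-1$ tokens for an alternative of his choice. Each of the last $t+1$ voters discards $m-1$ tokens. One token is left, and its alternative is elected.

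Let $y$ be elected. Every $x\ne y$ has a token when the discarding starts, so by Claim~\ref{clm:veto} some voter prefers $y$ to $x$. Thus $y$ is not Pareto dominated.

Suppose $x$ is ranked first by $a$ of the first $t$ voters and by $b$ of the last $t+1$, where $a+b\ge t+1$. If the former add tokens for $x$, there are at most $(t+1-a)(m-1)\le b(m-1)$ other tokens, and the latter can discard all of them. This coalition can therefore force $x$. Since all its members rank $x$ first, backward induction shows that every node from which it can force $x$ has value $x$.
\end{proof}

Three questions remain open. We do not know whether the supermajority paradox persists when outcomes may be lotteries, as they are under uniform tie-breaking. We do not know whether a bounded number of roll calls, all in the same fixed order, can be Condorcet consistent for all $m$ and $n$. Finally, we do not know whether the fraction $1/3$ in Theorem~\ref{thm:order}(a) is the best possible.

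\begin{thebibliography}{99}
\bibitem{BDT18} Babichenko, Y., Dean, O., Tennenholtz, M.: Paradoxes in sequential voting. arXiv:1807.03979 (2018)
\bibitem{BSW09} Bag, P.K., Sabourian, H., Winter, E.: Multi-stage voting, sequential elimination and Condorcet consistency. Journal of Economic Theory 144, 1278--1299 (2009)
\bibitem{BP75} Baker, K.A., Pixley, A.F.: Polynomial interpolation and the Chinese remainder theorem for algebraic systems. Mathematische Zeitschrift 143, 165--174 (1975)
\bibitem{DE10} Desmedt, Y., Elkind, E.: Equilibria of plurality voting with abstentions. Proceedings of EC '10, 347--356 (2010)
\bibitem{DS93} Dutta, B., Sen, A.: Implementing generalized Condorcet social choice functions via backward induction. Social Choice and Welfare 10, 149--160 (1993)
\bibitem{GP96} Glazer, J., Perry, M.: Virtual implementation in backwards induction. Games and Economic Behavior 15, 27--32 (1996)
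\bibitem{HS92} Herrero, M., Srivastava, S.: Implementation via backward induction. Journal of Economic Theory 56, 70--88 (1992)
\bibitem{Hoe63} Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13--30 (1963)
\bibitem{KK22} Kizilkaya, F.E., Kempe, D.: Plurality Veto: a simple voting rule achieving optimal metric distortion. Proceedings of IJCAI '22 (2022)
\bibitem{LLL96} Laffond, G., Lain\'e, J., Laslier, J.-F.: Composition-consistent tournament solutions and social choice functions. Social Choice and Welfare 13, 75--93 (1996)
\bibitem{MN78} McKelvey, R.D., Niemi, R.G.: A multistage game representation of sophisticated voting for binary procedures. Journal of Economic Theory 18, 1--22 (1978)
\bibitem{MR88} Moore, J., Repullo, R.: Subgame perfect implementation. Econometrica 56, 1191--1220 (1988)
\bibitem{Mou83} Moulin, H.: The Strategy of Social Choice. North-Holland (1983)
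\bibitem{Mue78} Mueller, D.C.: Voting by veto. Journal of Public Economics 10, 57--75 (1978)
\bibitem{PCL22} Pavloff, U., Cazenave, T., Lang, J.: Sequential elimination voting games. arXiv:2210.08844 (2022)
\bibitem{RZ01} Russell, A., Zuckerman, D.: Perfect information leader election in $\log^*n+O(1)$ rounds. Journal of Computer and System Sciences 63, 612--626 (2001)
\bibitem{XC10} Xia, L., Conitzer, V.: Stackelberg voting games: computational aspects and paradoxes. Proceedings of AAAI '10, 921--926 (2010)
\end{thebibliography}

\end{document}
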